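\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\newcommand{\algone}{\textsc{FindTopLog}}
\newcommand{\algtwo}{\textsc{FindTopLogII}}
\newcommand{\proc}{\textsc{DiscardTail}}
\newcommand{\compare}{\textsc{Compare}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Top-$k$ Retrieval under Herding: A Short Proof by Leaving One Item Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Top-$k$ Retrieval under Herding: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
When agents compare items one after another and hear the earlier verdicts, every pair of items ends up with a permanent verdict, which may be wrong. Haddadan and Gao showed that repeatedly discarding the items with the fewest sampled wins still retrieves the top $\Theta(\log n)$ of $n$ items, with probability $1-1/n$ and $O(n\log n)$ agents in expectation. Most of their proof is spent on selection bias: the survivors are chosen using the same verdicts on which they are later judged.

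We give a short proof for the same algorithm. The key observation is that the algorithm's own sampling noise masks the influence of any one item on the survival of the others. A second-moment calculation turns this into a Hoeffding bound for the adaptively chosen set of survivors, and the theorem follows by a union bound over items and rounds. The same lemma proves their $\Theta(\log\log n)$ result. With ties broken in any fixed order, it also lowers the dependence on the signal bias $\gamma$ from $\gamma^{-5}$ to $\gamma^{-2}$.
\end{abstract}

\section{Introduction}

Asking more people does not always give a better answer. If each person hears the earlier answers before giving her own, a short run of agreement outweighs her private evidence, and everyone after that repeats the same answer. This effect is known as \emph{herding}~\cite{Ban92,BHW92}.

Haddadan and Gao~\cite{HG26} recently studied herding when the unknown is a ranking of $n$ items and each agent compares one pair. Every pair then yields a single noisy verdict that cannot be resampled. Their algorithm \algone\ proceeds in rounds. In each round, every surviving item is compared with $O(\log n)$ random survivors, and the third with the fewest wins is dropped. Their main theorem~\cite[Theorem~3]{HG26} states that, under strong stochastic transitivity and for any signal bias $\gamma>0$, the algorithm uses $O_\gamma(n\log n)$ agents in expectation and returns $m\in O_\gamma(\log n)$ items that include the best $\lfloor m/3\rfloor$ with probability at least $1-1/n$.

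As they point out, this would be routine if the set of survivors were fixed in advance. Since it is not, they prove by induction that it stays within $O(\gamma m)$ exchanges of the true top $m$. Each inductive step compares the wrongly kept items with the wrongly dropped ones, applies concentration bounds to single items and to blocks of items, and takes a union bound over $2^{6m}$ triples of sets. We ask:
\begin{quote}
\em Can the selection bias be bounded directly, without knowing anything about which items have survived?
\end{quote}

\medskip\noindent\textbf{Related Work.}
The closest work is~\cite{HG26}, and we know of no other analysis of \algone. The model, the algorithms, Lemma~\ref{lem:herding} and the gap inequality~\eqref{eq:gap} are theirs; we include the short proofs.

Permanent comparison errors were studied earlier as \emph{sorting without resampling}. For every fixed bias, Braverman and Mossel~\cite{BM08} place each item within $O(\log n)$ of its rank using $O(n\log n)$ comparisons and polynomial time. Geissmann et al.~\cite{GLLP19,GLLP25} achieve time $O(n\log n)$ under restrictions on the error probabilities. Addanki et al.~\cite{AGS21} use sampling and elimination to find an item of rank $O(\log^2 n)$ with $O(n\log^2n)$ comparisons. These papers analyze other algorithms, and we use none of their results.

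Our method borrows from two further sources. Chen et al.~\cite{CFMW19} analyze top-$k$ estimators through auxiliary problems from which one item's randomness is left out. In adaptive data analysis, Blanc~\cite{Bla23}, building on the leave-one-out stability of Feldman and Steinke~\cite{FS18}, showed that the noise of subsampling is enough to limit selection bias; he too compares with a reference process that occasionally answers by a fair coin. We apply this principle to the comparisons of a single item. Transferring a tail bound through the second moment of a likelihood ratio is a standard device; see, e.g.,~\cite{Mir17}.

\medskip\noindent\textbf{Summary of Contributions.}
We answer the question positively. The only result we use without proof is Hoeffding's inequality.
\begin{enumerate}
\item \emph{A direct bound on selection bias:} Lemma~\ref{lem:loo} shows that an item's score against the survivors concentrates almost as if they had been fixed in advance. It replaces the inductive theorem and the set-difference lemma of~\cite[Theorem~2 and Lemma~3]{HG26}, and it makes no reference to the true ranking.
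\item \emph{Both retrieval theorems:} Theorems~\ref{thm:log} and~\ref{thm:loglog} follow by union bounds and give Theorems~3 and~4 of~\cite{HG26}. They hold with the original constant $4\cdot320^3/\gamma^5$, and already with $10^4/\gamma^2$.
\end{enumerate}
The algorithm of~\cite{HG26} leaves tie-breaking unspecified. In the main text, ties follow an arbitrary order chosen before the run. So that no implementation is left out, the appendix gives a separate short argument, valid with the original constant, for tie rules that react to what the algorithm has seen. The main text does not depend on it.

\section{The Model and the Herding Tournament}

We name the items $1,\dots,n$ by their true rank, with $1$ the best; the algorithm does not know these names. For real $x$, let $\top(x)=\{i\in[n]: i\le x\}$. Logarithms are natural.

\medskip\noindent\textbf{Private Signals.}
An agent who is shown the pair $i,j$ receives a signal favoring $i$ with probability $p_{ij}=1-p_{ji}$. All signals are independent. For a known $\gamma\in(0,1/2)$, we have $p_{ij}\ge 1/2+\gamma$ whenever $i<j$.

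\begin{assumption}[Strong Stochastic Transitivity]\label{as:sst}
If $i<j$ and $k\ne i,j$, then $p_{ik}\ge p_{jk}$.
\end{assumption}

\noindent\textbf{Herding.}
Each agent hears the earlier reports on her own pair. As in~\cite{HG26}, she reports her signal unless one side leads by at least two, in which case she follows the majority. Once the lead reaches two, the edge is \emph{fixed}. A call $\compare(i,j)$ presents the pair to agents until it is fixed and returns the winner. Later calls on that pair return the same winner and use at most one agent. Let $X_{ij}=1-X_{ji}$ be the indicator that $i$ is the winner, and let $p^*_{ij}=\EE X_{ij}$. By drawing all signals in advance, we may regard $X$ as a random tournament with independent edges.

\begin{lemma}\label{lem:herding}
The probabilities $p^*_{ij}$ satisfy Assumption~\ref{as:sst}, and $p^*_{ij}\ge1/2+\gamma$ for $i<j$. Given the past, each call to \compare\ uses at most four agents in expectation.
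\end{lemma}

\begin{proof}
Let $p=p_{ij}$ and split the signals of the pair into blocks of two. The edge is fixed by the first block whose signals agree. A block does so with probability $\alpha=p^2+(1-p)^2\in[1/2,1]$, so a new pair takes $2/\alpha\le4$ agents in expectation. Moreover, $p^*_{ij}=p^2/\alpha$ is increasing in $p$, and $p^*_{ij}-1/2=(p-1/2)/\alpha$. \qed
\end{proof}

We use Hoeffding's inequality~\cite{Hoe63} in the following form. A sum of at most $N$ independent variables, each confined to an interval of length one, differs from its mean by more than $\varepsilon N$ with probability at most $2e^{-2\varepsilon^2N}$.

\section{Top-$k$ Retrieval Despite Selection Bias}

Fix $C\ge10^4/\gamma^2$ and set
\[
L_1=2C\log n,\qquad L_2=2C\log L_1 .
\]
The choice $C=4\cdot320^3/\gamma^5$ gives the parameters of~\cite{HG26}. We assume $n\geq2$ and $n>L_1$, since otherwise all the items can be returned without a query.

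\begin{algorithm}[ht]
\caption{\proc$(S,\delta)$, from~\cite{HG26}}
\begin{algorithmic}[1]
\STATE $m\leftarrow|S|$, \ $D\leftarrow\lceil C\log(m/\delta)\rceil$
\FOR{$i\in S$}
\STATE draw $D$ opponents from $S\setminus\{i\}$, uniformly and with replacement
\STATE $R_i\leftarrow$ the number of draws $j$ for which $\compare(i,j)$ returns $i$
\ENDFOR
\RETURN $S$ without its $\lfloor m/3\rfloor$ items of lowest score $R_i$
\end{algorithmic}
\end{algorithm}

\algone\ starts from $\Gamma=[n]$ and repeats $\Gamma\leftarrow\proc(\Gamma,1/n)$ until $|\Gamma|\le L_1$. \algtwo\ takes this output and repeats $\Gamma\leftarrow\proc(\Gamma,1/\log n)$ until $|\Gamma|\le L_2$. Ties are broken by any priority order chosen before the run, for instance the input order, a random order, or the order that always hurts the better item.

Round $r=0,1,\dots$ turns $\Gamma_r$ into $\Gamma_{r+1}$. Its size $m_r=|\Gamma_r|$ and its sample size $D_r$ are deterministic. Every round of either algorithm has $m_r>2L_2/3>8$, so
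\begin{equation}\label{eq:sizes}
\tfrac23m_r\le m_{r+1}=\lceil\tfrac23m_r\rceil\le\tfrac34m_r .
\end{equation}

\paragraph{\textbf{A road-map to the proof.}}
For an item $i$ in a set $S$ of size $m$, define its actual and expected win rates
\[
\pi_i(S)=\frac1{m-1}\sum_{k\in S\setminus\{i\}}X_{ik},\qquad
\mu_i(S)=\frac1{m-1}\sum_{k\in S\setminus\{i\}}p^*_{ik}.
\]
Given $X$ and the earlier rounds, the scores in round $r$ are independent, with $R_i\sim\Bin(D_r,\pi_i(\Gamma_r))$. We say that $i$ is \emph{misjudged} in round $r$ if
\[
i\in\Gamma_r\quad\text{and}\quad\bigl|R_i/D_r-\mu_i(\Gamma_r)\bigr|>\gamma/12 .
\]
Lemma~\ref{lem:det} is the routine half of the proof: the algorithm succeeds if no item is misjudged. Lemma~\ref{lem:loo} shows that a given item is unlikely to be misjudged.

\begin{lemma}\label{lem:det}
If no item is misjudged in rounds $0,\dots,r-1$, then $\top(7m_r/8)\subseteq\Gamma_r\subseteq\top(9m_r/8)$.
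\end{lemma}

\begin{proof}
Consider one of these rounds, with input $S$ of size $m$ and output $S'$ of size $m'$. List $S$ in the true order. If $i$ and $j$ occupy positions $a<b$ of the list, then
\begin{equation}\label{eq:gap}
(m-1)\bigl(\mu_i(S)-\mu_j(S)\bigr)=(p^*_{ij}-p^*_{ji})+\sum_{k\in S\setminus\{i,j\}}(p^*_{ik}-p^*_{jk})\ge2\gamma(b-a).
\end{equation}
Indeed, by Lemma~\ref{lem:herding} every term is nonnegative, while the first term and the $b-a-1$ terms with $i<k<j$ are each at least $2\gamma$. Hence $R_i\le R_j$ forces $b-a<m/12\le m'/8$.

Some position $a\le m'$ is dropped if and only if some position $b>m'$ is kept. So all positions up to $7m'/8$ are kept, and all positions beyond $9m'/8$ are dropped. If $\top(7m/8)\subseteq S$, then positions up to $9m'/8\le7m/8$ are true ranks, and therefore $\top(7m'/8)\subseteq S'\subseteq\top(9m'/8)$. Apply this to each round in turn, starting from $\Gamma_0=[n]$. \qed
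\end{proof}

\subsection{Leaving One Item Out}

The intuition is as follows. An edge at $i$ moves another item's win rate by about $1/m$, whereas the sampling noise in that rate is typically about $1/\sqrt D$. Hiding the edge should cost about $D/m^2$ in $\chi^2$-divergence. Hiding all edges at $i$ should then cost $D/m$ per round, and these costs form a geometric series. The next lemma makes this precise, with an extra factor $\log m$ for items whose win rates are near $0$ or $1$.

\begin{lemma}\label{lem:loo}
Let $\varepsilon=\gamma/24$ and $W_r=\prod_{s<r}m_s^{D_s/m_s}$. For every item $i$ and every round $r$,
\[
\PP(i\text{ is misjudged in round }r)\le4\,W_r\exp\bigl(-\varepsilon^2\min\{D_r,\,m_r-1\}\bigr).
\]
\end{lemma}

\begin{proof}
We introduce two variants of rounds $0,\dots,r-1$.
\begin{itemize}
\item In the \emph{protected run}, item $i$ always receives the score $+\infty$.
\item In the \emph{blind run}, item $i$ is again protected. In addition, whenever another item draws $i$ as an opponent, a fresh fair coin decides the comparison.
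\end{itemize}
In either run, let $F$ be the event $|\pi_i(\Gamma_r)-\mu_i(\Gamma_r)|>\varepsilon$. With the same tournament and the same draws, the real and protected runs drop the same items for as long as $i$ survives in the real run. Hoeffding's inequality for the $D_r$ draws that $i$ makes in round $r$ therefore gives
\begin{equation}\label{eq:split}
\PP(i\text{ is misjudged in round }r)\le\PP_{\rm prot}(F)+2e^{-2\varepsilon^2D_r}.
\end{equation}
The blind run never reads an edge at $i$, so its set $\Gamma_r$ is independent of those edges. By Hoeffding's inequality again,
\begin{equation}\label{eq:blind}
\PP_{\rm blind}(F)\le2e^{-2\varepsilon^2(m_r-1)}.
\end{equation}
It remains to compare the two runs.

\smallskip\noindent\emph{Step 1: one round.}
Fix $X$, and consider a round with input $S\ni i$ of size $m$ and sample size $D$. Let item $k\ne i$ have $w_k$ wins and $l_k$ losses in the tournament on $S\setminus\{i\}$, so that $w_k+l_k=m-2$. Its score is $\Bin(D,x)$ in the protected run and $\Bin(D,y)$ in the blind run, where
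\[
x=\frac{w_k+X_{ki}}{m-1},\qquad y=\frac{w_k+1/2}{m-1}\in(0,1).
\]
The likelihood ratio of these laws is $(\frac xy)^{R_k}(\frac{1-x}{1-y})^{D-R_k}$. By the binomial theorem, its second moment in the blind run is
\[
\Bigl(\frac{x^2}{y}+\frac{(1-x)^2}{1-y}\Bigr)^{D}
=\Bigl(1+\frac{(x-y)^2}{y(1-y)}\Bigr)^{D}
\le\exp\frac{D}{(2w_k+1)(2l_k+1)} .
\]
Any $j$ items share $\binom j2$ wins among themselves, so the $j$th smallest value of $2w_k+1$ is at least $j$. (This is the easy half of Landau's theorem~\cite{Lan53}.) The same holds for losses. Using $m\ge8$ in the last step, we get
\begin{align*}
\sum_k\frac1{(2w_k+1)(2l_k+1)}
&=\frac1{2(m-1)}\sum_k\Bigl(\frac1{2w_k+1}+\frac1{2l_k+1}\Bigr)\\
&\le\frac1{m-1}\sum_{j=1}^{m-1}\frac1j\le\frac{2\log m}{m}.
\end{align*}
The scores are independent, so the likelihood ratio of the whole round has second moment at most $m^{2D/m}$, whatever $X$ and $S$ are.

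\smallskip\noindent\emph{Step 2: all rounds.}
Record $X$ together with the scores of the items other than $i$ in rounds $0,\dots,r-1$. This record determines $\Gamma_0,\dots,\Gamma_r$ and $F$ by the same rule in both runs, and $X$ has the same law in both. So the likelihood ratio $\Lambda$ of the record is the product of the ratios of the rounds. Integrating out the rounds from last to first, Step~1 gives $\EE_{\rm blind}[\Lambda^2]\le W_r^2$. By Cauchy--Schwarz and~\eqref{eq:blind},
\[
\PP_{\rm prot}(F)=\EE_{\rm blind}[\Lambda\mathbf 1_F]\le W_r\sqrt{\PP_{\rm blind}(F)}\le\sqrt2\,W_r\,e^{-\varepsilon^2(m_r-1)} .
\]
Substituting into~\eqref{eq:split} and using $W_r\ge1$ proves the lemma. \qed
\end{proof}

\subsection{Retrieval in the $\Theta(\log n)$ Regime}

We can now prove the main theorem. Since $\top(\lfloor m/3\rfloor)\subseteq\top(7m/8)$, it gives~\cite[Theorem~3]{HG26}.

\begin{theorem}\label{thm:log}
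\algone\ returns a set $\Gamma$ of size $m$ with $2L_1/3<m\le L_1=2C\log n$. With probability at least $1-1/n$,
\[
\top(7m/8)\subseteq\Gamma\subseteq\top(9m/8).
\]
The expected number of agents is $O(Cn\log n)$.
\end{theorem}

\begin{proof}
The bounds on $m$ follow from the stopping rule and~\eqref{eq:sizes}. Every round has $D_s\le\lceil L_1\rceil\le m_s$. Going backwards from the last round, the sizes grow by a factor of at least $4/3$ each time. Hence $\sum_sD_s/m_s\le\sum_{j\ge0}(3/4)^j=4$, and so $W_r\le n^4$.

We also have $\min\{D_r,m_r-1\}\ge C\log n$ and $\varepsilon^2C\ge17$. By Lemma~\ref{lem:loo}, a given item is misjudged in a given round with probability at most $4n^{-13}$. There are $n$ items and at most $n$ rounds, so no item is ever misjudged, except with probability at most $4n^{-11}\le1/n$. Lemma~\ref{lem:det} gives the inclusions.

Finally, \compare\ is called $\sum_rm_rD_r\le4n\lceil L_1\rceil$ times. By Lemma~\ref{lem:herding}, the expected number of agents is at most $16n\lceil L_1\rceil$. \qed
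\end{proof}

\subsection{Retrieval in the $\Theta(\log\log n)$ Regime}

To obtain~\cite[Theorem~4]{HG26}, we only need a less wasteful estimate of $W_r$.

\begin{theorem}\label{thm:loglog}
\algtwo\ returns a set $\Gamma$ of size $m\le L_2=2C\log(2C\log n)$. With probability at least $1-1/\log n$, we have $\top(7m/8)\subseteq\Gamma\subseteq\top(9m/8)$. Beyond the call to \algone, it uses $O(L_1L_2)$ agents in expectation, which is $O(\log n\log\log n)$ for fixed $C$.
\end{theorem}

\begin{proof}
Call the rounds after \algone\ \emph{late}, and let $r$ be a late round. Since $(\log x)/x$ decreases for $x\ge e$, the rounds of \algone\ contribute at most
\[
\sum_{j\ge0}(3/4)^j\log\bigl((4/3)^j\lceil L_1\rceil\bigr)=4\log\lceil L_1\rceil+12\log(4/3)\le5\log L_1
\]
to $\log W_r$. The late rounds $s<r$ have $D_s\le\lceil L_2\rceil\le m_s\le L_1$, so together they contribute at most $4\log L_1$. Thus $W_r\le L_1^9$. From $m_r>2L_2/3$ we get $m_r-1\ge C\log L_1$ and $m_r\log n\ge L_1$, and the latter gives $D_r\ge C\log L_1$. The bound of Lemma~\ref{lem:loo} is therefore at most $4L_1^{-8}$.

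If no item is misjudged during \algone, then by Lemma~\ref{lem:det} only items of $\top(2L_1)$ reach the late rounds. It thus suffices to take a union bound over these items and the at most $L_1$ late rounds. The probability that any item is ever misjudged is at most $4n^{-11}+8L_1^{-6}\le1/\log n$, and Lemma~\ref{lem:det} gives the inclusions. The late rounds call \compare\ at most $4L_1\lceil L_2\rceil$ times. \qed
\end{proof}

\section{Conclusion and Future Work}

Sampling plays two roles in \algone. It saves queries, and it prevents any one item's comparisons from shaping the set of survivors. The second role lets us analyze the algorithm almost as if there were no selection bias.

Lemma~\ref{lem:loo} does not use transitivity or the advantage of better items, so it may be useful for other elimination procedures on random tournaments. It does use independence of the edges. That is lost if agents also learn from reports on other pairs, a variant proposed in~\cite{HG26} that we leave open.

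\section*{Appendix: Tie Rules That Depend on the Run}

A tie rule that inspects the run, for example by looking at head-to-head results, may reveal edges at $i$, and Lemma~\ref{lem:loo} does not cover it. The following self-contained argument covers every rule. It keeps the strategy of~\cite{HG26}, namely closeness to $\top(m)$ and an exchange between kept and dropped items. It is shorter because a single description-length bound, in the spirit of~\cite{DFH15}, handles single items and blocks together.

\begin{proposition}
Let $C\ge4\cdot10^6/\gamma^4$, as holds for the constant of~\cite{HG26}. Under every tie rule, the output $\Gamma$ contains $\top(3|\Gamma|/4)$ with probability at least $1-1/n$ for \algone, and at least $1-1/\log n$ for \algtwo. The bounds on the output size and the number of agents are unchanged.
\end{proposition}

\begin{proof}
The sizes and the number of calls do not depend on ties. Put $\eta=\gamma^2/600$ and $X_{kk}=p^*_{kk}=1/2$. Let $X(A,U)$ and $p^*(A,U)$ denote the sums of the entries over $A\times U$. For a round with input $S$ and parameters $m,D,\delta$, consider two events:
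\begin{itemize}
\item[(a)] $|R_k/D-\pi_k(S)|\le\eta$ for all $k\in S$;
\item[(b)] $|X(A,U)-p^*(A,U)|\le\eta m|A|$ for all $A,U\subseteq\top(2m)$ with $|U|=m$ and $|U\triangle\top(m)|\le3|A|$.
\end{itemize}
Every round has $\min\{m,D\}\ge(C/2)\log(m/\delta)$, so $e^{-2\eta^2\min\{m,D\}}\le\beta:=(\delta/m)^{10}$. By Hoeffding's inequality, (a) fails with probability at most $2m\beta$. For $|A|=h\ge1$ there are at most $(3m)^{4h}$ pairs $(A,U)$ in (b). Each fails with probability at most $2\beta^h$, because edges inside $A\cap U$ contribute a constant and the other terms are independent. Summing, (a) and (b) hold except with probability at most $\delta/m^2$. The sizes of the rounds are distinct and $\sum_{m\ge2}m^{-2}<1$, so both events hold in all rounds with the claimed probability. Assume that they do.

Call a set $S$ of size $m$ \emph{tidy} if $Z=S\triangle\top(m)$ has at most $\gamma m/100$ elements, all in the interval $(3m/4,5m/4)$. The set $[n]$ is tidy, so it suffices to show that a tidy input $S$ gives a tidy output $S'$. Let $m'=|S'|$, $A=\top(m')\setminus S'$ and $B=S'\setminus\top(m')$. By~\eqref{eq:sizes}, $A$ and $B$ are subsets of $S$, and they have the same size $h$. For $a\in A$ and $b\in B$ we have $a\le m'<b$ and $R_a\le R_b$, so (a) gives
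\begin{equation}\label{eq:swap}
X(a,S)-X(b,S)\le2\eta m .
\end{equation}
Also, $p^*_{ak}-p^*_{bk}$ is nonnegative for all $k$, at least $\gamma$ for $k\in\{a,b\}$, and at least $2\gamma$ for $a<k<b$.

\smallskip\noindent\emph{Few items are exchanged.}
Suppose $h>\gamma m/300$. Then $|Z|\le3h$, so (b) applies to $(A,S)$ and $(B,S)$. Summing~\eqref{eq:swap} over a matching of $A$ with $B$ gives the last inequality in
\[
2\gamma h^2\le p^*(A,B)-p^*(B,A)\le p^*(A,S)-p^*(B,S)\le4\eta mh ,
\]
and the middle one uses $p^*(A,A)=p^*(B,B)$. This yields $h\le\gamma m/300$, a contradiction. Hence $|A\cup B|\le\gamma m/150\le\gamma m'/100$.

\smallskip\noindent\emph{They lie near the cut.}
Let $a\in A$, $b\in B$ and $T=\top(m)$. Replacing $S$ by $T$ changes the left side of~\eqref{eq:swap} by at most $|Z|$, and (b) applies to $(\{a\},T)$ and $(\{b\},T)$. Hence
\[
2\gamma\bigl(\min\{b,m\}-a\bigr)\le p^*(a,T)-p^*(b,T)\le4\eta m+|Z|\le\gamma m/75 .
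\]
Since $a\le3m/4$, the minimum must be $b$, and so $b-a\le m/150<m'/4$. Thus $A\cup B$ lies in $(3m'/4,5m'/4)$, and $S'$ is tidy. \qed
\end{proof}

\end{document}
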